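# A characterization, up to approximate lifting, of generalized convex-affine fractional multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Generalized convex-affine functions, defined through the limiting subdifferential, yield sufficient optimality conditions and duality for nonsmooth fractional multiobjective problems. We determine what this hypothesis amounts to when it is imposed at every point of a compact set. It forces the upper image of the data to be convex and every local minimizer of a Chebyshev scalarization to be global. Conversely, take $s$ continuous functions on a compact convex subset of $\mathbb R^d$, an equation being counted as two inequalities. They arise, within any prescribed error, by eliminating $4s$ auxiliary variables from a generalized convex-affine system if and only if their upper image is convex and every component of a strict sublevel set of a Chebyshev scalarization contains a global minimizer. We prove the corresponding characterization for classical invexity, which gives a strictly smaller class. For two or more objectives on any compact feasible set in $\mathbb R^d$, we also determine when approximate reformulations can make the limiting Karush–Kuhn–Tucker condition sufficient for weak efficiency.

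**Keywords** Fractional multiobjective programming · Generalized convex-affine function · Invexity · Limiting subdifferential · Hidden convexity · Duality

**Mathematics Subject Classification** 49J52 · 90C26 · 90C29 · 90C32 · 90C46

## 1 Introduction

Since Hanson (1981), sufficient optimality conditions and duality for nonconvex programs have often been derived from *invexity*. Its nonsmooth versions (Reiland 1990; Sach et al. 2003) use the Clarke subdifferential. Chuong and Kim (2016) observed that such arguments still rest on the separation of convex sets. Following Chuong (2012) and Chuong and Kim (2014), they treated fractional multiobjective problems by means of *generalized convex-affine* functions, defined with the nonconvex limiting subdifferential. This raises three questions. Has convexity really been left behind? Which problems are gained over invexity? Could a still smaller subdifferential gain more?

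The classical characterizations do not settle these questions, since they are themselves stated in terms of derivatives. A differentiable function is invex exactly when its stationary points are global minimizers (Craven and Glover 1985; Ben-Israel and Mond 1986). There are analogous descriptions for systems and for constrained or multiobjective programs (Martin 1985; Osuna-Gómez et al. 1998; Martínez-Legaz 2009). On the geometric side, Zang and Avriel (1975) described the scalar functions whose local minima are global, Thoma et al. (2026) studied connectedness of sublevel sets of invex functions, and Levin et al. (2025) examined how smooth parametrizations affect minimizers and stationary points. We know of no derivative-free characterization of the systems defined by the limiting subdifferential.

In this paper we answer the three questions for systems that are generalized convex-affine at every point of a compact set.

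- Convexity has not been left behind: the upper image of the data is always convex (Theorem 3.1).
- On compact convex sets in $\mathbb R^d$, up to auxiliary variables and an arbitrarily small error, the hypothesis is *equivalent* to this hidden convexity together with the absence of spurious local optima. No sharper notion of stationarity gives a larger class (Theorem 3.3).
- In the same sense, invexity is equivalent to connectedness of the sublevel sets together with the existence of continuous approximate selections (Theorem 4.1). Each of these requirements is a real restriction.

Theorem 5.1 drops convexity altogether. For two or more objectives on a compact feasible set in $\mathbb R^d$, it characterizes the problems that have approximate reformulations in which every Karush–Kuhn–Tucker (KKT) point is weakly efficient.

The main difficulty is that the KKT condition chooses a limiting subgradient of each function *separately*. A concave kink removes a saddle point of one function. If several functions share the kink, they can choose opposite sides of it, and the weighted sum of their subgradients can vanish again. Lemma 3.4 overcomes this by using auxiliary variables to force nearly all the weight onto one side.

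Our converse results are existence theorems. The constructions use global information about the problem, replace each equation by two inequalities, and are not claimed with zero error.

Section 2 fixes the notation. Section 3 proves the main characterization, and Sect. 4 treats invexity. Section 5 concerns sufficient optimality conditions without convexity. Section 6 draws the consequences for fractional duality.

## 2 Preliminaries

Inequalities between vectors, including strict ones, are meant in every coordinate. We write $\mathbf 1$ for the vector of ones, $e_k$ for the unit vectors and $\Delta_s$ for the unit simplex of $\mathbb R^s$. The symbols $\partial$ and $N(\cdot;\Omega)$ denote the limiting subdifferential and normal cone, and $N(x;\Omega)^\circ$ is the polar cone. For closed convex $\Omega$, this polar is the closed cone generated by $\Omega-x$.

We use the following standard rules.

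**Lemma 2.1** (See Mordukhovich 2006, Chaps. 1–3) *Let $\varphi,\varphi_1,\dots,\varphi_r$ be locally Lipschitz on an Asplund space, and let $\Omega$ be closed.*

(i) *One has $\partial\varphi(x)\ne\emptyset$ and $\partial(\sum_i\varphi_i)(x)\subset\sum_i\partial\varphi_i(x)$. If $\theta\in C^1(\mathbb R)$ and $\theta'>0$, then $\partial(\theta\circ\varphi)(x)=\theta'(\varphi(x))\partial\varphi(x)$.*

(ii) *If $x$ is a local minimizer of $\varphi$ on $\Omega$, then $0\in\partial\varphi(x)+N(x;\Omega)$.*

(iii) *Each element of $\partial(\max_i\varphi_i)(x)$ lies in $\partial(\sum_i\lambda_i\varphi_i)(x)$ for some $\lambda\in\Delta_r$ supported on the indices attaining the maximum.*

(iv) *If all $\varphi_i$ are $C^1$, each element of $\partial(\min_i\varphi_i)(x)$ equals $\nabla\varphi_i(x)$ for an index attaining the minimum.*

Let $p_k,q_k$ $(k\le m)$, $g_i$ $(i\le n)$ and $h_j$ $(j\le l)$ be locally Lipschitz on an Asplund space, with $q>0$ on $\Omega$. Consider the problem

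$$\min\Big\{f(x):=\Big(\frac{p_1(x)}{q_1(x)},\dots,\frac{p_m(x)}{q_m(x)}\Big)\ \Big|\ x\in C\Big\},\qquad C:=\{x\in\Omega\mid g(x)\le0,\ h(x)=0\}.\tag{P}$$

A point $\bar x\in C$ is *weakly efficient* if no $x\in C$ satisfies $f(x)<f(\bar x)$. When $p(\bar x)\le0$, the KKT condition of Chuong and Kim (2016) reads

$$0\in\sum_k\lambda_k\big(\partial p_k(\bar x)-f_k(\bar x)\partial q_k(\bar x)\big)+\sum_i\mu_i\partial g_i(\bar x)+\sum_j\gamma_j\big(\partial h_j(\bar x)\cup\partial(-h_j)(\bar x)\big)+N(\bar x;\Omega),\tag{2.1}$$

with nonnegative multipliers, $\lambda\neq0$ and $\mu_ig_i(\bar x)=0$.

**Definition 2.2** (Chuong and Kim 2016, Definition 3.7) The data of (P) are *generalized convex-affine on $\Omega$* if the following holds for all $\bar x,x\in\Omega$. Choose a subgradient $u_\varphi\in\partial\varphi(\bar x)$ for each function $\varphi$ among $p_k,q_k,g_i$. For each $j$ choose a sign and $u_j\in\partial(\pm h_j)(\bar x)$. Then there is $\nu\in N(\bar x;\Omega)^\circ$ such that, for all $\varphi$ and $j$,

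$$\varphi(x)-\varphi(\bar x)\ge\langle u_\varphi,\nu\rangle,\qquad \pm\big(h_j(x)-h_j(\bar x)\big)=\langle u_j,\nu\rangle .$$

Thus we impose the property at every point, as in the strong duality theorem of that paper. A map into $\mathbb R^s$ is called generalized convex-affine if its components satisfy the inequalities of this definition. It is called *invex* if $\nu$ can be chosen independently of the subgradients. The inequalities then extend to Clarke subgradients, so this is the classical notion.

We collect the data of (P) in the map

$$\Phi:=(p,q,g,h,-h),\qquad s:=2m+n+2l.\tag{2.2}$$

For any continuous $\Phi:\Omega\to\mathbb R^s$ on a nonempty compact set and any $y\in\mathbb R^s$, put

$$\varphi_y(x):=\max_k\big(\Phi_k(x)-y_k\big),\qquad v(y):=\min_\Omega\varphi_y,\qquad S(y):=\{x\in\Omega\mid\Phi(x)<y\}.$$

The functions $\varphi_y$ are the Chebyshev scalarizations (cf. Pascoletti and Serafini 1984). Note that $\{\varphi_y<t\}=S(y+t\mathbf 1)$. Our two derivative-free conditions are the following.

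**(H1)** The upper image $\Phi(\Omega)+\mathbb R^s_+$ is convex.

**(H2)** For every $y$, each connected component of $S(y)$ contains a global minimizer of $\varphi_y$.

Condition (H1) is convexlikeness in the sense of Fan (1953). The upper image equals $\{v\le0\}$, and $v(y+t\mathbf 1)=v(y)-t$. Hence (H1) holds exactly when the Lipschitz function $v$ is convex.

We shall also use an elementary consequence of uniform continuity. If $\Omega\subset\mathbb R^d$ is compact and $\varepsilon>0$, there is $L>0$ with

$$\|\Phi(x)-\Phi(x')\|_\infty\le\varepsilon+L\|x-x'\|^2\qquad\text{for all }x,x'\in\Omega.\tag{2.3}$$

## 3 Characterization of generalized convex-affine problems

We first derive the necessary conditions. Say that $\Phi$ has the *multiplier property* if, for every $y$ and every local minimizer $\bar x$ of $\varphi_y$ on $\Omega$, there is $\lambda\in\Delta_s$ such that

$$\langle\lambda,\Phi(x)-y\rangle\ge\varphi_y(\bar x)\qquad\text{for all }x\in\Omega.\tag{3.1}$$

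**Theorem 3.1** (i) *If $\Omega$ is compact and the data of (P) are generalized convex-affine on $\Omega$, then the map (2.2) has the multiplier property. So does every generalized convex-affine map on $\Omega$.*

(ii) *If a continuous map on a compact metric space has the multiplier property, then (H1) holds and every local minimizer of every $\varphi_y$ is global.*

*Proof* (i) By Lemma 2.1, $0\in\partial\langle\lambda,\Phi\rangle(\bar x)+N(\bar x;\Omega)$ for some $\lambda\in\Delta_s$ with $\langle\lambda,\Phi(\bar x)-y\rangle=\varphi_y(\bar x)$. In $\langle\lambda,\Phi\rangle$, combine the two terms containing $h_j$ into one nonnegative multiple of $h_j$ or of $-h_j$. The sum rule then gives subgradients as in Definition 2.2 whose weighted sum $u$ lies in $-N(\bar x;\Omega)$. For $x\in\Omega$ and the corresponding $\nu$,

$$\langle\lambda,\Phi(x)-\Phi(\bar x)\rangle\ge\langle u,\nu\rangle\ge0 .$$

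(ii) The left side of (3.1) is at most $\varphi_y(x)$, so $\bar x$ is a global minimizer. Applying (3.1) at a minimizer of $\varphi_y$ gives $v(y')\ge v(y)-\langle\lambda,y'-y\rangle$ for all $y'$. Thus $v$ has an exact affine minorant at every point, and so it is convex. □

To state a converse, we allow auxiliary variables.

**Definition 3.2** An *$\varepsilon$-lift* of $\Phi$ is a continuous map $\Psi:\Omega\times Z\to\mathbb R^s$, where $Z$ is a compact metric space, such that

(L1) for every $x\in\Omega$ there is $z\in Z$ with $\Psi(x,z)\le\Phi(x)$;

(L2) $\Psi(x,z)\ge\Phi(x)-\varepsilon\mathbf 1$ on $\Omega\times Z$.

Minimizing over $z$ therefore recovers $\Phi(x)$ within $\varepsilon$, at every $x$. We write $\tilde\varphi_y$ and $\tilde v$ for the functions associated with $\Psi$. Clearly $v-\varepsilon\le\tilde v\le v$.

The following is our main result.

**Theorem 3.3** *Let $\Omega\subset\mathbb R^d$ be nonempty, compact and convex, and let $\Phi:\Omega\to\mathbb R^s$ be continuous. The following are equivalent.*

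(i) *Conditions (H1) and (H2) hold.*

(ii) *For every $\varepsilon>0$ there are a compact convex set $Z\subset\mathbb R^{4s}$ and a locally Lipschitz map $\Psi$ which is an $\varepsilon$-lift of $\Phi$ and is generalized convex-affine on $\Omega\times Z$.*

(iii) *For every $\varepsilon>0$ there is an $\varepsilon$-lift with the multiplier property.*

*In (ii) one can also require $\Psi_k\le\max_\Omega\Phi_k+\varepsilon$ for all $k$.*

Statement (iii) mentions no derivative. It covers any theory in which local minimizers of $\tilde\varphi_y$ have multipliers, supported on the active components, for which they minimize the Lagrangian globally. In this sense the limiting subdifferential already gives the largest possible class.

The proof needs two lemmas. The first builds $s$ approximations of $\min_jt_j$ whose branches cannot be mixed at a stationary point. One auxiliary vector, $\eta$, records the multiplier. Another, $\xi$, records the mixture of branches and steepens the highest selected branch when a lower one competes with it.

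Put $Z_0:=\{\xi\in\mathbb R^{2s}\mid\|\xi\|\le2\}\times[0,1]^s$.

**Lemma 3.4** *Let $s,N\in\mathbb N$ and $\kappa\in(0,1]$. There are $C^\infty$ functions $M_{kj}:\mathbb R^N\times\mathbb R^{3s}\to\mathbb R$ and convex quadratic functions $Q_{kj}$ on $\mathbb R^{3s}$, for $k\le s$ and $j\le N$, such that*

$$|M_{kj}(t,\zeta)-t_j|\le\kappa\qquad\text{on }\mathbb R^N\times Z_0,\tag{3.2}$$

*and the following holds. Let $(t,\zeta)\in\mathbb R^N\times Z_0$ and $\lambda\in\Delta_s$. For each $k$ let $j_k$ attain $M_k(t,\zeta):=\min_jM_{kj}(t,\zeta)$. Suppose that*

$$0\in\sum_k\lambda_k\nabla_\zeta M_{kj_k}(t,\zeta)+N(\zeta;Z_0),\tag{3.3}$$

*and put $w:=\sum_k\lambda_k\nabla_tM_{kj_k}(t,\zeta)$. Then:*

(i) *$w\in\Delta_N$, and some index $j$ satisfies $\|w-e_j\|_1\le\kappa$ and $t_j\le\min_it_i+2\kappa$.*

(ii) *If moreover $t_i>t_j+2\kappa$ for all $i\neq j$, then, for every $k$, $j_k=j$ and $M_{kj}$ has the same value and gradient at $(t,\zeta)$ as $t_j+Q_{kj}(\zeta)$.*

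*Proof* Let $b_j\in\mathbb R^{2s}$ be the unit vector in the direction $(1,j,\dots,j^{2s-1})$, and put $Bw:=\sum_jw_jb_j$. Any $2s$ or fewer of these vectors are linearly independent. Hence there is $\gamma>0$ such that

$$\|Bw\|\ge\gamma\|w\|_1\quad\text{whenever $w$ has at most $2s$ nonzero coordinates.}\tag{3.4}$$

Let $\Sigma$ be the set of vectors in $\Delta_N$ with at most $s$ nonzero coordinates. Set

$$\delta:=\frac{\kappa}{2s},\qquad r:=\min\Big\{\frac{\gamma\delta}8,\frac14\Big\},\qquad K_i:=\{Bw\mid w\in\Sigma,\ w_i\ge\delta\}.$$

Choose smooth functions $\omega_i:\mathbb R^{2s}\to[0,1]$ equal to $1$ where $\operatorname{dist}(\cdot,K_i)\le r$ and to $0$ where $\operatorname{dist}(\cdot,K_i)\ge2r$. Then choose $\tau>0$ with $8sN\tau\le1$ and $8s\tau\sum_i\|\nabla\omega_i\|\le r$ everywhere. The function $c(a):=\tau\arctan(a/\tau)$ is odd and increasing. It satisfies $|c|\le2\tau$, and $c'\ge1/2$ on $[-\tau,\tau]$.

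For $\zeta=(\xi,\eta)$ put $u_i:=t_i-\langle b_i,\xi\rangle$ and define

$$T_j:=u_j+4s\sum_{i<j}\omega_i(\xi)\,c(u_j-u_i),\qquad M_{kj}:=T_j-\frac{\tau j}{N}\eta_k+\frac12\|\xi\|^2+\frac12\|\eta-e_k\|^2 .$$

Omitting the sum in $T_j$ leaves a function of the form $t_j+Q_{kj}(\zeta)$. The bound (3.2) holds with $s+6$ in place of $\kappa$; we rescale at the end.

Assume (3.3), and put $I:=\{j_k\mid\lambda_k>0\}$ and $j:=\max I$. We have

$$w=\sum_k\lambda_k\Big(e_{j_k}+4s\sum_{i<j_k}\omega_i(\xi)\,c'(u_{j_k}-u_i)\,(e_{j_k}-e_i)\Big),\tag{3.5}$$

so the coordinates of $w$ sum to one.

*Step 1: some $k$ with $j_k=j$ has $\lambda_k\ge1/(2s)$.* The $\eta$-part of (3.3) gives $\eta_k=\min\{1,\lambda_k(1+\tau j_k/N)\}$. Thus $\lambda_k\le\eta_k\le2\lambda_k$, and every index maximizing $\eta_k$ has $\lambda_k\ge1/(2s)$. Let $k_0$ be such an index, and take $k$ with $j_k=j$. If $\eta_k=\eta_{k_0}$, we are done. Otherwise add the inequalities $M_{kj}\le M_{kj_{k_0}}$ and $M_{k_0j_{k_0}}\le M_{k_0j}$, as in monotone comparative statics (Topkis 1978). This gives

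$$(j_{k_0}-j)(\eta_{k_0}-\eta_k)\ge0 .$$

Since $j_{k_0}\in I$, it follows that $j_{k_0}=j$.

*Step 2: $w\in\Sigma$, and $w_i=\omega_i(\xi)=0$ for $i\notin I$.* If $\|\xi\|=2$, all $\omega_i$ vanish near $\xi$. Then (3.3) gives $Bw=a\xi$ with $a\ge1$, whereas (3.5) gives $\|Bw\|\le1$. So $\|\xi\|<2$. The $\xi$-part of (3.3) and the choice of $\tau$ now yield

$$\|\xi-Bw\|\le r.\tag{3.6}$$

If all $\omega_i(\xi)$ vanish, the claim follows from (3.5). Otherwise there is $w'\in\Sigma$ with $\|\xi-Bw'\|<2r$. Whenever $\omega_i(\xi)>0$, there is also $w''\in\Sigma$ with $w''_i\ge\delta$ and $\|\xi-Bw''\|<2r$. By (3.4), $\|w'-w''\|_1<\delta/2$, so $w'_i>\delta/2$.

By (3.5), the vector $w-w'$ is therefore supported on $I\cup\operatorname{supp}w'$, which has at most $2s$ elements. From (3.4) and (3.6) we get $\|w-w'\|_1<\delta/2$. Hence $w_i>0$ whenever $\omega_i(\xi)>0$. On the other hand, (3.5) shows that $w_i\ge0$ when $\omega_i(\xi)=0$, and that $w_i\le0$ when $i\notin I$. This proves the claim.

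*Step 3: $w$ is close to $e_j$.* Each $j_k$ minimizes $M_{ki}$ over $i$, so the numbers $T_i$, $i\in I$, differ by at most $\tau$. By Step 2, only indices in $I$ contribute to the sums defining them. Consequently $T_i\ge u_i$ if $u_i$ is largest over $I$, and $T_i\le u_i$ if it is smallest. Thus the numbers $u_i$, $i\in I$, also differ by at most $\tau$.

Suppose that $w_i\ge\delta$ for some $i\neq j$. Then $i\in I$, $i<j$ and $Bw\in K_i$. By (3.6), $\omega_i(\xi)=1$. Step 1 and (3.5) give

$$w_j\ge\frac1{2s}\big(1+4s\,c'(u_j-u_i)\big)>1,$$

which is impossible. Therefore $\|w-e_j\|_1\le2s\delta=\kappa$.

If $I=\{j\}$, then $\omega_i(\xi)=0$ for $i\ne j$. Also $\nabla\omega_i(\xi)=0$, because $\omega_i\ge0$. So $M_{kj}$ and $t_j+Q_{kj}$ agree to first order at $(t,\zeta)$.

Finally, with $a:=\kappa/(s+6)$, replace $M_{kj}$ by $aM_{kj}(t/a,\zeta)$ and $Q_{kj}$ by $aQ_{kj}$. This preserves what we have proved and gives (3.2). By (3.2), $t_{j_k}\le\min_it_i+2\kappa$ for every $k$. Assertions (i) and (ii) follow. □

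The second lemma approximates the gap $\psi(x,y):=\varphi_y(x)-v(y)\ge0$ by a minimum of paraboloids. The vertex of each paraboloid is either below zero or above another paraboloid.

**Lemma 3.5** *Let $\Omega$ and $\Phi$ be as in Theorem 3.3, and assume (H2). Let $Y\subset\mathbb R^s$ be compact and $\varepsilon>0$. There are $L,\mu>0$, points $x_1,\dots,x_N\in\Omega$ and polynomials $a_1,\dots,a_N$ such that the functions $t_j(x,y):=a_j(y)+L\|x-x_j\|^2$ satisfy:*

(i) *$\psi-14\varepsilon\le\min_jt_j\le\psi-4\varepsilon$ on $\Omega\times Y$;*

(ii) *for every $y\in Y$ and every $j$, either $a_j(y)\le-\mu$, or $t_i(x_j,y)\le a_j(y)-\mu$ for some $i$.*

*Proof* Take $L$ from (2.3). Components of relatively open subsets of $\Omega$ are polygonally connected. So, by (H2), each $(x,y)\in\Omega\times Y$ admits a polygonal path in $\Omega$ that starts at $x$, stays in $\{\psi(\cdot,y)<\psi(x,y)+\varepsilon\}$ and ends where $\psi(\cdot,y)<\varepsilon$. With a short initial segment added, the same path serves all nearby pairs. By compactness, the lengths of the paths can be bounded by one number $\ell$.

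Choose $\delta>0$ so that $\Phi$ varies by at most $\varepsilon$ in the maximum norm over distances at most $\delta$, and so that $(\ell/\delta+1)(9L+3)\delta^2\le\varepsilon$. Put $\mu:=\delta^2$, and let $x_1,\dots,x_N$ be a $\delta$-net of $\Omega$. Define

$$\beta_j(y):=\min\Big\{\max_{0\le i\le r}\psi(x_{j_i},y)+\psi(x_{j_r},y)+\sum_{i=1}^r\big(L\|x_{j_i}-x_{j_{i-1}}\|^2+3\mu\big)\Big\},$$

where the minimum is over all sequences $j_0=j,j_1,\dots,j_r$ with $r\ge0$. Only finitely many sequences matter, since $\psi$ is bounded and each step costs at least $3\mu$. Hence $\beta_j$ is continuous.

Cut the path for $(x_j,y)$ into at most $\ell/\delta+1$ pieces of length at most $\delta$, and move the division points to nearest points of the net. The resulting steps have length at most $3\delta$. This shows that

$$\psi(x_j,y)\le\beta_j(y)\le\psi(x_j,y)+5\varepsilon.\tag{3.7}$$

If the minimum is attained with $r=0$, then $\beta_j(y)=2\psi(x_j,y)$, and (3.7) gives $\beta_j(y)\le10\varepsilon$. Otherwise, deleting the first term of an optimal sequence gives an index $i$ with

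$$\beta_i(y)+L\|x_i-x_j\|^2\le\beta_j(y)-3\mu .$$

Choose polynomials $a_j$ within $\mu$ of $\beta_j-12\varepsilon$ on $Y$. As $\mu\le\varepsilon$, the two cases give (ii). The lower bound in (i) follows from (3.7) and (2.3). The upper bound follows by taking $x_j$ within $\delta$ of $x$ and using $L\delta^2\le\varepsilon$. □

*Proof of Theorem 3.3* The implication (ii)⇒(iii) is Theorem 3.1(i).

(iii)⇒(i). By Theorem 3.1(ii), $v$ is a uniform limit of convex functions, so (H1) holds. Let $U$ be a component of $S(y)$. It is open in $\Omega$, and $\operatorname{cl}U\cap S(y)=U$. Take $x_0\in U$ and a lift as in (iii) with $\varepsilon<-\varphi_y(x_0)$. Let $(x,z)$ minimize $\tilde\varphi_y$ on $\operatorname{cl}U\times Z$. Then

$$\varphi_y(x)\le\tilde\varphi_y(x,z)+\varepsilon\le\varphi_y(x_0)+\varepsilon<0,$$

so $x\in U$. Thus $(x,z)$ is a local minimizer on $\Omega\times Z$, and hence a global one. It follows that $\varphi_y(x)\le v(y)+\varepsilon$. Letting $\varepsilon\to0$, we find a global minimizer of $\varphi_y$ in $\operatorname{cl}U$. It lies in $U$ because $v(y)<0$.

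(i)⇒(ii). Put $Y:=\operatorname{conv}\Phi(\Omega)$ and $Z:=Y\times Z_0\subset\mathbb R^{4s}$. By (H1), $v$ is convex and $v\le0$ on $Y$. Apply Lemma 3.5, and let $D$ be the diameter of $\Omega$. Then apply Lemma 3.4 with $\kappa\le\min\{\varepsilon,1\}$ so small that

$$(2LD^2+2)\kappa<\mu.\tag{3.8}$$

Write $m_{kj}(x,y,\zeta):=M_{kj}(t(x,y),\zeta)$ and $m_k:=\min_jm_{kj}$. Choose smooth functions $\theta_k$ with $\theta_k'>0$ that equal the identity on $(-\infty,\max_\Omega\Phi_k]$ and are bounded above by $\max_\Omega\Phi_k+\varepsilon$. Define

$$\Psi_k(x,y,\zeta):=\theta_k\big(y_k+v(y)+\max\{0,m_k(x,y,\zeta)\}\big).$$

By Lemma 3.5(i) and (3.2), the argument of $\theta_k$ lies between $y_k+\varphi_y(x)-15\varepsilon$ and $y_k+\varphi_y(x)$. We have $y_k+\varphi_y(x)\ge\Phi_k(x)$, with equality when $y=\Phi(x)$. So $\Psi$ is a $15\varepsilon$-lift. It remains to verify Definition 2.2.

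Fix a point $\bar z=(x,y,\zeta)\in\Omega\times Z$ and subgradients $u_k\in\partial\Psi_k(\bar z)$. By Lemma 2.1,

$$u_k=\rho_k\big[(0,\,e_k+y_k^*,\,0)+\alpha_k\nabla m_{kj_k}(\bar z)\big].$$

Here $\rho_k>0$ is the derivative of $\theta_k$, $y_k^*\in\partial v(y)$, $\alpha_k\in[0,1]$, and $j_k$ attains $m_k(\bar z)$. Let $J:=\{k\mid\alpha_k>0\}$. Then $m_k(\bar z)\ge0$ for $k\in J$. For $k\notin J$ we have $m_k(\bar z)\le0$, and hence $\rho_k=1$ and $\Psi_k(\bar z)=y_k+v(y)$.

We claim that no $\lambda\in\Delta_s$ supported on $J$ satisfies

$$0\in\sum_k\lambda_k\nabla_{(x,\zeta)}m_{kj_k}(\bar z)+N\big((x,\zeta);\Omega\times Z_0\big).\tag{3.9}$$

Otherwise take $w$ and $j$ from Lemma 3.4(i). The $x$-part of (3.9) says that $x$ is the projection of $\sum_iw_ix_i$ onto $\Omega$. This convex combination belongs to $\Omega$, so it equals $x$, and $\|x-x_j\|\le\kappa D$. Therefore

$$|t_i(x,y)-t_i(x_j,y)|\le2LD^2\kappa\qquad\text{for all }i.$$

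In the first case of Lemma 3.5(ii), (3.8) gives $m_k(\bar z)\le t_j(x,y)+\kappa<0$ for all $k$, although $J\neq\emptyset$. In the second case it gives $t_i(x,y)<t_j(x,y)-2\kappa$, contrary to Lemma 3.4(i). The claim follows.

If $J\ne\emptyset$, strictly separate the convex hull of the gradients in (3.9), for $k\in J$, from the negative of the normal cone. We obtain $\nu_0\in N(\bar z;\Omega\times Z)^\circ$, with zero $y$-component, such that

$$\langle u_k,\nu_0\rangle<0\quad(k\in J),\qquad\langle u_k,\nu_0\rangle=0\quad(k\notin J).$$

If $J=\emptyset$, put $\nu_0:=0$. Given $z'=(x',y',\zeta')\in\Omega\times Z$, set $\nu:=(0,y'-y,0)+R\nu_0$ with $R>0$. This vector lies in the same polar cone. For $k\notin J$, convexity of $v$ and the inequality $v(y')\le 0$ give

$$\langle u_k,\nu\rangle\le y'_k+v(y')-y_k-v(y)\le\Psi_k(z')-\Psi_k(\bar z).$$

For $k\in J$, the inequality $\langle u_k,\nu\rangle\le\Psi_k(z')-\Psi_k(\bar z)$ holds once $R$ is large. □

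The next example supplies many problems satisfying the two conditions.

*Example 3.6* Let $\pi$ be a continuous open map of $\Omega$ onto a convex set, and let $\Gamma$ be a continuous map on that set with convex components. Then $\Phi=\Gamma\circ\pi$ satisfies (H1). By openness, every local minimizer of $\varphi_y$ is global. Minimizing over the closure of a component of $S(y)$ gives (H2). One may take $\pi(x)=(x_1^2,\dots,x_d^2)$ on $[-1,1]^d$, or the complex square on the closed unit disc.

Auxiliary variables cannot be omitted from Theorem 3.3, even for a single ratio.

*Example 3.7* Let $\Omega=[-1,1]$, $p(x)=-1-|x|$ and $q(x)=2-|x|$. The map $\Phi=(p,q)$ satisfies (H1) and (H2). Let $\tilde p,\tilde q$ be Lipschitz and at uniform distance less than $1/4$ from $p,q$.

A maximizer $\bar x$ of $\tilde p$ satisfies $|\bar x|<1/2$. Hence $0$ belongs to the Clarke subdifferential $\operatorname{conv}\partial\tilde p(\bar x)$. Given $u'\in\partial\tilde q(\bar x)$, we can therefore choose $u\in\partial\tilde p(\bar x)$ with $uu'\le0$. Both functions are smaller at $1$ than at $\bar x$, so Definition 2.2 would require $u\nu<0$ and $u'\nu<0$. Thus $(\tilde p,\tilde q)$ is not generalized convex-affine.

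## 4 Comparison with invex problems

We now determine exactly what is lost when $\nu$ must be chosen before the subgradients.

**Theorem 4.1** *Let $\Omega$ and $\Phi$ be as in Theorem 3.3, and put $Y:=\operatorname{conv}\Phi(\Omega)$. The following are equivalent.*

(i) *Every nonempty $S(y)$ is connected, and for every $\varepsilon>0$ there is a continuous map $\sigma:Y\to\Omega$ with $\Phi(\sigma(y))\le y+\varepsilon\mathbf 1$ on $Y$.*

(ii) *For every $\varepsilon>0$ there is an invex $\varepsilon$-lift, with $Z$ a compact convex subset of a Euclidean space.*

*In (ii) the lift can be taken of class $C^\infty$.*

*Proof* (ii)⇒(i). We use a parametric form of the nonsmooth deformation argument of Chang (1981). Let $\Psi$ be an invex $\varepsilon$-lift on $E:=\Omega\times Z$. Fix a compact set $Y_1\subset\mathbb R^s$ and $\eta>0$, and put

$$A:=\{(z,y)\in E\times Y_1\mid\tilde\varphi_y(z)\ge\tilde v(y)+\eta\}.$$

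For $(z,y)\in A$, apply invexity to $z$ and a minimizer of $\tilde\varphi_y$. We obtain a tangent vector $\nu$ for which the Clarke derivatives satisfy $\Psi_k^\circ(z;\nu)\le-\eta$ at all indices $k$ attaining $\tilde\varphi_y(z)$. Approximating $\nu$ by a feasible direction gives $z'\in E$ with $\Psi_k^\circ(z;z'-z)<0$ for these $k$.

Clarke derivatives and active index sets are upper semicontinuous, and $A$ is compact. So there are finitely many open subsets $O_i$ of $E\times Y_1$ covering $A$, points $z_i\in E$ and $c>0$ such that $\Psi_k^\circ(z;z_i-z)\le-c$ whenever $(z,y)\in O_i$ and $k$ is active. Choose Lipschitz functions $\chi_i\ge0$ supported in $O_i$ with $\sum_i\chi_i=1$ on $A$.

The flow of $\dot z=\sum_i\chi_i(z,y)(z_i-z)$ preserves $E$ and depends continuously on $y$ and on the initial point. Along it, $\tilde\varphi_y$ is nonincreasing, and it decreases at rate at least $c$ on $A$. For a sufficiently large time, the flow map $R_y:E\to E$ therefore satisfies

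$$\tilde\varphi_y(R_yz)\le\tilde v(y)+\eta\qquad\text{on }E\times Y_1 .$$

Let $x,x'\in S(y)$. Choose $\varepsilon$ so that $\varphi_y<-2\varepsilon$ at both points, and take $\eta=\varepsilon$ and $Y_1=\{y\}$. Lift the two points by (L1) to $z,z'\in E$. The trajectories from $z$ and $z'$, together with $R_y([z,z'])$, form a path on which $\tilde\varphi_y<-\varepsilon$. By (L2), its projection joins $x$ to $x'$ in $S(y)$.

Next, (H1) holds by Theorem 3.3, so $\tilde v\le0$ on $Y$. Take $Y_1=Y$, fix $z_0\in E$, and let $\sigma(y)$ be the $\Omega$-component of $R_yz_0$. Then $\Phi(\sigma(y))\le y+(\varepsilon+\eta)\mathbf 1$.

(i)⇒(ii). Compose $\sigma$ with the projection onto $Y$ and mollify. This gives a smooth $\sigma:\mathbb R^s\to\Omega$ with $\Phi(\sigma(y))<y+2\varepsilon\mathbf 1$ on $Y$. Take $L$ from (2.3). Choose $x^1,\dots,x^N\in\Omega$, with $y^i:=\Phi(x^i)$, so that every $x\in\Omega$ satisfies

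$$y^i+L\|x-x^i\|^2\mathbf 1\le\Phi(x)+\varepsilon\mathbf 1\qquad\text{for some }i.\tag{4.1}$$

By connectedness there are smooth curves $\gamma_i:\mathbb R\to S(y^i+2\varepsilon\mathbf 1)$ equal to $\sigma(y^i)$ on $(-\infty,1/2]$ and to $x^i$ at $1$. Let $\alpha:\mathbb R\to[0,1]$ be smooth, with $\alpha(0)=0$ and $\alpha=1$ on $[1/2,\infty)$. For $y\in Y$ and $t\in[0,1]^N$, put $\alpha_0(t):=\prod_i(1-\alpha(t_i))$ and

$$X(y,t):=\frac{\alpha_0(t)\sigma(y)+\sum_i\alpha(t_i)\gamma_i(t_i)}{\alpha_0(t)+\sum_i\alpha(t_i)}\in\Omega,\qquad W(y,t):=\sum_it_i\|y-y^i\|^2+\sum_{i\ne j}t_it_j .$$

If $W=0$, then either $t=0$ and $X=\sigma(y)$, or $t=t_ie_i$, $y=y^i$ and $X=\gamma_i(t_i)$. In both cases $\Phi(X)<y+2\varepsilon\mathbf 1$. By compactness, $\Phi(X)\le y+(2\varepsilon+PW)\mathbf 1$ on $Z:=Y\times[0,1]^N$ for some $P>0$. Define

$$G:=PW+\varepsilon\sum_it_i+L\|x-X\|^2,\qquad\Psi(x,y,t):=y+(G-2\varepsilon)\mathbf 1 .$$

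By (2.3), $\Psi\ge\Phi(x)-5\varepsilon\mathbf 1$. By (4.1), $\Psi(x,y^i,e_i)\le\Phi(x)$ for some $i$. So $\Psi$ is a smooth $5\varepsilon$-lift.

If $x\ne X$, then $G$ has negative derivative in the feasible direction $(X-x,0,0)$. If $x=X$ and $t\neq0$, the same holds for $(0,0,-t)$. In these cases a large multiple of the direction serves as $\nu$. At all other points $G=0$ and $\nabla_yG=0$, and $\nu=(0,y'-y,0)$ serves for the comparison with $(x',y',t')$. Hence $\Psi$ is invex. □

The map in Example 3.7 has disconnected sublevel sets. It therefore has generalized convex-affine lifts of every accuracy, but no accurate invex lifts. The selection condition is a second, independent obstruction.

*Example 4.2* Let $\Omega$ be the product of two closed unit discs of $\mathbb R^2$. For $x=(a,b)$ put

$$p(x):=\big(\|a\|-\langle a,b\rangle\big)+\big(1-\|b\|\big)-3,\qquad q(x):=1,\qquad h(x):=a.$$

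For each $a$, the minimum of $p(a,\cdot)$ is $-3$. So (H1) holds for $\Phi=(p,q,h,-h)$.

For $a\neq0$, the function $p$ does not increase when $b$ is rotated towards $a$ and then extended to $a/\|a\|$. For $a=0$, its nonempty strict sublevel sets are annuli or discs. A nonempty $S(y)$ thus has an open projection onto a convex set of values of $a$, with connected fibres. Hence it is connected, and (H2) holds.

Suppose that $\sigma$ is as in Theorem 4.1(i), with $\varepsilon$ small. Let $b(a)$ be the second component of $\sigma(-3,1,a,-a)$. Then $b(a)\neq0$ on the disc, and $\langle a,b(a)\rangle>0$ on its boundary. This contradicts Brouwer's theorem.

## 5 Sufficient optimality conditions without convexity

Definition 2.2 makes each KKT point a global minimizer of a Lagrangian, and this is what forces (H1). We now ask only that KKT points be weakly efficient.

Let $C\subset\mathbb R^d$ be any nonempty compact set, for instance the feasible set of (P), and let $f:C\to\mathbb R^m$ be continuous. An *$\varepsilon$-model* is a locally Lipschitz map $\Psi$ into $\mathbb R^m$, considered on $E=\operatorname{conv}C\times Z$ with $Z$ compact and convex in a Euclidean space, such that

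(M1) for every $x\in C$ there is $z\in Z$ with $\Psi(x,z)\le f(x)$;

(M2) for every $(x,z)\in E$ there is $x'\in C$ with $\Psi(x,z)\ge f(x')+(\|x-x'\|^2/\varepsilon-\varepsilon)\mathbf 1$.

The constraints are thus absorbed in a penalty. For the model, (2.1) becomes

$$0\in\sum_k\lambda_k\partial\Psi_k(x,z)+N((x,z);E),\qquad\lambda\in\Delta_m.\tag{5.1}$$

**Theorem 5.1** *Let $m\ge2$. The following are equivalent.*

(i) *For every $x_0\in C$, the component of $x_0$ in $\{x\in C\mid f(x)\le f(x_0)\}$ contains a weakly efficient point.*

(ii) *For every $\varepsilon>0$ there is an $\varepsilon$-model in which every point satisfying (5.1) is weakly efficient.*

*In (ii) one can take $Z\subset\mathbb R^{4m}$.*

*Proof* (ii)⇒(i). Suppose that the component of $x_0$ in the compact set $C_0:=\{f\le f(x_0)\}$ misses the closed set $\mathcal S$ of weakly efficient points. Components of a compact metric space are intersections of clopen sets. So some clopen subset $K$ of $C_0$ contains $x_0$ and misses $\mathcal S$. Let $U$ be an open neighborhood of $K$ in $\operatorname{conv}C$ with $\operatorname{cl}U\cap C_0=K$.

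For an $\varepsilon$-model as in (ii), let $(x,z)$ minimize $\max_k(\Psi_k-f_k(x_0))$ on $\operatorname{cl}U\times Z$. Take $x'$ from (M2). By (M1), $\Psi(x,z)\le f(x_0)$. As $\varepsilon\to0$, it follows that $\|x-x'\|\to0$ and that all cluster points of $x'$ lie in $K$.

For small $\varepsilon$ we therefore have $x\in U$. Then $(x,z)$ satisfies (5.1) and is weakly efficient for $\Psi$. By (M1) and (M2), no $x''\in C$ has $f(x'')<f(x')-\varepsilon\mathbf 1$. Hence the cluster points of $x'$ belong to $\mathcal S$, a contradiction.

(i)⇒(ii). Put $\alpha:=\varepsilon/7$ and $L:=1/\varepsilon$, and take $\delta>0$ with $2L\delta^2\le\alpha$. Choose finitely many points $x^r\in C$ so that every $x\in C$ satisfies

$$f(x^r)+2L\|x-x^r\|^2\mathbf 1\le f(x)+\alpha\mathbf 1\qquad\text{for some }r.\tag{5.2}$$

Let $\hat x^r$ be a weakly efficient point provided by (i) for $x^r$.

There are pairwise incomparable vectors $A^r$ with $f(\hat x^r)-\alpha\mathbf 1\le A^r\le f(\hat x^r)$. Indeed, the function $v$ associated with $f$ vanishes at each $f(\hat x^r)$. For small $\beta>0$, the function $(1-\beta)v(y)-\frac\beta m\sum_ky_k$ is strictly decreasing in each coordinate. Its zero set is a graph over $\mathbf 1^\perp$ that passes near all $f(\hat x^r)$, and its points are pairwise incomparable. Since $m\ge2$, we can choose distinct points of this set within $\alpha/2$ of the $f(\hat x^r)$. Subtracting $\frac\alpha2\mathbf 1$ gives the $A^r$.

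Take $\gamma>0$ with $\max_k(A_k^{r'}-A^r_k)\ge\gamma$ whenever $r'\ne r$. Then take $L'>0$ with $1/L'\le\min\{\alpha,\gamma/4\}$.

Join $x^r$ to $\hat x^r$ by a polygon whose vertices lie in their common component and whose edges have length at most $\delta$. Follow this polygon in the $(x,y)$-space with $y=f(x^r)$, and then go straight to $(\hat x^r,A^r)$. Divide the resulting curve into $T$ pieces of equal length. Add $(1-i/T)\alpha\mathbf 1$ to the $y$-part of its $i$th division point, $i=0,\dots,T$.

List the points of all these chains as $(x_j,y^j)$, $j\le N$, and call the last point of each chain *terminal*. For every $j$ there is $x'\in C$ with

$$\|x_j-x'\|\le\delta,\qquad y^j\ge f(x')-\alpha\mathbf 1.\tag{5.3}$$

Put $t_j(x,y):=2L\|x-x_j\|^2+L'\|y-y^j\|^2$. For $\lambda\in\Delta_m$, the value of $t_i-t_j$ at $(x_j,\,y^j-\lambda/(2L'))$ is

$$G_{ij}=2L\|x_i-x_j\|^2+L'\|y^i-y^j\|^2+\langle\lambda,y^i-y^j\rangle .$$

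Let $\mu:=\alpha/(2T)$. For large $T$ the following hold for all $\lambda$.

- If $i$ follows $j$ in a chain, then $G_{ij}\le O(T^{-2})-\alpha/T\le-\mu$.
- If $j$ is terminal and $i\neq j$, then $G_{ij}\ge\mu$. For $i$ in the same chain, this follows from $y^i\ge y^j+2\mu\mathbf 1$. For $i$ in another chain, $\|y^i-y^j\|\ge\gamma$, and hence $G_{ij}\ge\gamma$.

Let $Y$ be a box containing all $y^j$ and all $y^j-\lambda/(2L')$. Apply Lemma 3.4 with $s=m$ and a small $\kappa\le\min\{1,\alpha,\gamma/8\}$. On $\operatorname{conv}C\times Y\times Z_0$ define

$$\Psi_k(x,y,\zeta):=y_k+M_k(t(x,y),\zeta)-3\alpha .$$

Taking $y=f(x^r)+\alpha\mathbf 1$ and using (5.2) gives (M1). For (M2), let $j$ minimize $t_j(x,y)$ and take $x'$ from (5.3). The inequalities

$$y_k+L'\|y-y^j\|^2\ge y^j_k-\alpha,\qquad 2L\|x-x_j\|^2\ge L\|x-x'\|^2-\alpha$$

give $\Psi_k\ge f_k(x')+L\|x-x'\|^2-7\alpha$, as required.

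Now suppose that (5.1) holds. Lemmas 2.1(iv) and 3.4(i) provide $w$ and $j$. The $(x,y)$-part of (5.1) gives

$$x=\sum_iw_ix_i,\qquad y=\sum_iw_iy^i-\frac{\lambda}{2L'} .$$

Hence $t_i-t_j=G_{ij}+O(\kappa)$ at this point, with a constant independent of $\kappa$ and $\lambda$. For small $\kappa$, the inequality $t_j\le\min_it_i+2\kappa$ forces $j$ to be terminal, and Lemma 3.4(ii) applies. The point therefore minimizes a weighted sum of the *convex* functions $y_k+t_j+Q_{kj}-3\alpha$, and these have the same values there as the $\Psi_k$.

Consequently, of two solutions of (5.1) with the same terminal index, neither has a strictly smaller value in all coordinates. The same is true for different terminal indices. Indeed, at such a point $\Psi+3\alpha\mathbf 1$ is within $1/(2L')+\kappa<\gamma/2$ of the corresponding $A^r$ in the maximum norm.

Finally, suppose that a solution $\bar z\in E$ of (5.1) is not weakly efficient. A minimizer of $\max_k(\Psi_k-\Psi_k(\bar z))$ on $E$ then satisfies (5.1) and has a strictly smaller value in all coordinates. We have just excluded this. □

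## 6 Duality in fractional multiobjective optimization

We close by translating Sect. 3 into statements about (P). First, on a compact set, Definition 2.2 reduces (P) to a linear fractional problem over a convex set, to which ordinary separation applies.

**Corollary 6.1** *Let $\Omega$ be a compact subset of an Asplund space, with $p\le0<q$ on $\Omega$. Let the data of (P) be generalized convex-affine on $\Omega$. Then*

$$f(C)+\mathbb R^m_+=\big\{(a_1/b_1,\dots,a_m/b_m)\ \big|\ (a,b,c)\in\operatorname{conv}\Phi(\Omega),\ c\le0\big\}+\mathbb R^m_+,$$

*where $a,b\in\mathbb R^m$ and $c\in\mathbb R^{n+2l}$.*

*Proof* The inclusion $\subset$ is clear. By Theorem 3.1, each $(a,b,c)$ on the right satisfies $\Phi(x)\le(a,b,c)$ for some $x\in\Omega$. This point belongs to $C$. It remains to note that $a/b$ is nondecreasing in both variables for $a\le0<b$. □

For a problem without equations, the Mond–Weir dual of Chuong and Kim (2016) maximizes $f(\bar x)$ over the points $\bar x\in\Omega$ and multipliers $\lambda\in\mathbb R^m_+\setminus\{0\}$, $\mu\ge0$ that satisfy the inclusion in (2.1) and $\langle\mu,g(\bar x)\rangle\ge0$. Their qualification condition excludes $0\in\sum_i\mu_i\partial g_i(\bar x)+N(\bar x;\Omega)$ for nonzero $\mu\ge0$ supported on the active constraints.

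Suppose that this condition holds at all feasible points, that $p\le0<q$ on $\Omega$, and that the data are generalized convex-affine on $\Omega$. Their Theorems 3.3, 3.8, 4.1 and 4.3 then give three conclusions:

- a feasible point is weakly efficient exactly when it satisfies (2.1);
- no feasible value is strictly below a dual value (weak duality);
- each weakly efficient point yields a weakly efficient dual solution of equal value (strong duality).

The next result makes this theory available under (H1) and (H2) alone.

**Corollary 6.2** *Let $\Omega\subset\mathbb R^d$ be compact and convex, $C\ne\emptyset$, and $p<0<q$ on $\Omega$. Assume that the map (2.2) satisfies (H1) and (H2). For every $\varepsilon>0$ there is a generalized convex-affine fractional problem in variables $(x,z)\in\Omega\times\mathbb R^{4s}$, with objective $\tilde f$ and $n+2l$ inequality constraints, such that:*

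(i) *every $x\in C$ extends to a feasible $(x,z)$ with $\tilde f(x,z)\le f(x)$;*

(ii) *every feasible $(x,z)$ satisfies $g(x)\le\varepsilon\mathbf 1$, $\|h(x)\|_\infty\le\varepsilon$ and $f(x)\le\tilde f(x,z)+\varepsilon\mathbf 1$;*

(iii) *its KKT condition is necessary and sufficient for weak efficiency, and weak and strong duality hold;*

(iv) *no value $f(x)$ with $x\in C$ is strictly below one of its dual values.*

*Proof* Take a $\delta$-lift from Theorem 3.3(ii), with the additional upper bound, and subtract $\delta\mathbf 1$. Write the result as $(\tilde p,\tilde q,\tilde g)$ and put $\tilde f_k:=\tilde p_k/\tilde q_k$ on $\Omega\times Z$. For small $\delta$ we have $\tilde p<0<\tilde q$ there.

Assertions (i) and (ii) follow, for small $\delta$, from (L1), (L2) and the monotonicity and continuity of the ratio. Since $C\neq\emptyset$, some point satisfies $\tilde g<0$. If the qualification condition failed at a feasible point with multiplier $\mu$, Definition 2.2 would give $\langle\mu,\tilde g\rangle\ge0$ on $\Omega\times Z$, a contradiction. The quoted theorems now give (iii). Assertion (iv) follows from (i) and weak duality. □
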